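# The Logarithm Is the Critical Energy for the Generalized Energy-Based Adaptive Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized energy-based adaptive gradient method (gAEGD) of Feng and Liu is energy stable for every increasing concave energy function $\hat F$. Its known convergence conditions, however, deteriorate as the initial objective value grows. We ask which energies admit one base step size that works from every initial point, and we answer this for a class of energies containing the Bernstein functions. On $L$-smooth convex objectives, the supremum of such step sizes over all fixed shifts takes only three values. It is $2/L$ if $\hat F$ is bounded, $1/L$ if $\hat F$ is unbounded and $s\hat F'(s)$ is bounded, and $0$ otherwise. Without convexity it is $2/L$ for bounded energies and $0$ for all others. In particular, the logarithmic method ALEGD with its default shift converges on all nonnegative $L$-smooth convex objectives, from all initial points, if and only if $\eta\le 1/L$. It then has the $O(1/k)$ rate of gradient descent, up to an absolute constant.

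## 1. Introduction

We consider the problem
$$\min_{x\in\mathbb R^d} f(x),$$
where $f$ has an $L$-Lipschitz gradient and $f^*=\inf f$ is finite. The gAEGD method [1] is specified by a base step size $\eta>0$, a shift $c>-f^*$, and an increasing concave energy function $\hat F:(0,\infty)\to(0,\infty)$. With $F_k=\hat F(f(x_k)+c)$ and $F_k'=\hat F'(f(x_k)+c)$, it reads
$$r_{k+1}=\frac{r_k}{1+\eta\frac{F_k'}{F_k}\|\nabla f(x_k)\|^2},\qquad x_{k+1}=x_k-\eta\frac{r_{k+1}}{F_k}\nabla f(x_k),\qquad r_0=F_0. \tag{1.1}$$
The choice $\hat F(s)=\sqrt s$ gives AEGD [2], and $\hat F(s)=\log(1+s)$ gives ALEGD. The default shift is $c=1$.

The energy $r_k$ always decreases to a limit $r^*\ge0$. If $r^*=0$, the iterates may come to rest at a non-stationary point. Feng and Liu exclude this when
$$\eta L<4(F^*/F_0)^2,\qquad F^*=\hat F(f^*+c). \tag{1.2}$$
For every unbounded energy, this range shrinks to nothing as $f(x_0)\to\infty$. Gradient descent has no such restriction, since any $\eta<2/L$ works from any point. This suggests the following question.

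*For which energy functions is there a base step size with which gAEGD converges from every initial point, and how large can that step size be?*

The answer singles out the logarithm. It also supplies a principle for choosing the energy, which [1] leaves open.

### 1.1. Main contribution

- **Classification of energies.** Under a regularity condition satisfied by every energy considered in [1], the largest value of $\eta L$ that works from all initial points, optimized over the shift, is as follows (Theorem 6.1).

| Energy | Example | Smooth $f$ | Smooth convex $f$ |
|---|---|---|---|
| bounded | $s/(1+s)$ | $2$ | $2$ |
| unbounded, $s\hat F'(s)$ bounded | $\log(1+s)$ | $0$ | $1$ |
| $s\hat F'(s)$ unbounded | $s^p$, $0<p\le1$ | $0$ | $0$ |

- **Exact step size range of ALEGD.** If $f^*+c\ge1$, then ALEGD converges on all smooth convex objectives from all initial points exactly when $\eta L\le1$. Its $O(1/k)$ rate involves neither $r^*$ nor $F_0$ (Theorems 4.2 and 5.3).

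- **Sharp dependence on the initial point.** When the initial gap $\Delta$ forces small steps, we determine the admissible $\eta L$ up to absolute constants for every energy. It is of order $F^*/F_0$ for smooth objectives, and of order $F^*/\sup_{0\le t\le\Delta}t\hat F'(f^*+c+t)$ for convex ones (Remark 6.2).

### 1.2. Related works

Liu and Tian [2] introduced AEGD, which is closely related to the scalar auxiliary variable schemes for gradient flows [5]. They gave a sufficient condition for $r^*>0$ and observed numerically that $r^*=0$ for large steps. Condition (1.2) appears for the square root energy in [3] and for general energies in [1, Lemma 3.3 and Remark 3.4]. The guarantee for arbitrary $\eta$ in [1] instead requires a shift that depends on $f(x_0)-f^*$. We know of no earlier condition for an unbounded energy that is independent of the initial point.

Other work changes the method so that $r_k$ stays close to $F_k$. Liu, Shen and Zhang [4] add a relaxation step, and they also consider power energies. Resetting $r_k=F_k$ at each step of AEGD gives the non-negative Gauss–Newton step size of Orvieto and Xiao [6]. We study (1.1) unmodified.

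Our proofs use the gap $F_k-r_k$ from [1], and a decrease inequality known from the tight analysis of gradient descent [7, 8]. Our counterexamples use the Huber-type and piecewise quadratic shapes familiar from that literature [9, 10]. The main new tool is a corrected gap, which is controlled by a quadrature inequality for $\hat F'$.

### 1.3. Organization

Section 2 collects basic estimates and specifies the admissible energies. Sections 3 and 4 treat non-convex and convex objectives. Section 5 constructs convex objectives on which the method stalls. Section 6 proves the classification, and Section 7 discusses it.

### 1.4. Notations

The class $C^{1,1}_L$ consists of the functions on $\mathbb R^d$, for any $d$, that have an $L$-Lipschitz gradient and are bounded below. We write $f_k=f(x_k)$, $\nabla f_k=\nabla f(x_k)$, $a_+=\max\{a,0\}$, and
$$\sigma=f^*+c>0,\qquad \Phi(t)=\hat F(\sigma+t),\qquad w_k=f_k-f^*,\qquad G_k=\|\nabla f_k\|^2.$$
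Thus $F_k=\Phi(w_k)$, $F_k'=\Phi'(w_k)$ and $F^*=\Phi(0)$. We also set
$$M(\Delta)=\sup_{0\le t\le\Delta}t\,\Phi'(t).$$
We say that the method *stalls* if $x_k$ converges to a point where $\nabla f\neq0$.

## 2. Method

### 2.1. Reformulation and basic estimates

The update (1.1) is the gradient step $x_{k+1}=x_k-\eta_k\nabla f_k$, where
$$\eta_k=\eta\frac{r_{k+1}}{F_k}=\frac{\eta\, r_k}{F_k+\eta F_k'G_k},\qquad u_k:=r_k-r_{k+1}=\eta_kF_k'G_k. \tag{2.1}$$
The gap $e_k=F_k-r_k$ satisfies
$$e_0=0,\qquad e_{k+1}-e_k=u_k-(F_k-F_{k+1}).$$
If $e_k$ stays below a level smaller than $F^*$, then $r^*>0$. If it stays above a level larger than $F^*$, then $f_k$ cannot approach $f^*$.

Rescaling $x$ changes $(L,\eta)$ into $(1,\eta L)$, so **we take $L=1$ in all proofs**. Also $C^{1,1}_{L'}\subset C^{1,1}_L$ for $L'<L$. A counterexample for one value of $\eta L$ therefore yields a counterexample for every larger value.

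**Lemma 2.1.** *Let $f\in C^{1,1}_1$. Then*
$$G_k\le2w_k,\qquad w_k-w_{k+1}\ge\eta_k\Big(1-\frac{\eta_k}2\Big)G_k,\qquad F_k-F_{k+1}\ge\Big(1-\frac{\eta_k}2\Big)u_k. \tag{2.2}$$
*If $\eta_k\ge2$, then $w_{k+1}\le(\eta_k-1)^2w_k$. If $f$ is convex, then $G_{k+1}\le G_k$ when $\eta_k\le2$, and*
$$w_{k+1}+\tfrac12\eta_kG_{k+1}\le w_k-\tfrac12\eta_kG_k\qquad\text{when }\eta_k\le1. \tag{2.3}$$

*Proof.* The first two bounds in (2.2) follow from the descent lemma, and together they give the bound for $\eta_k\ge2$. The third follows from $F_k-F_{k+1}\ge F_k'(w_k-w_{k+1})$.

For convex $f$, write $g=\nabla f_k$ and $g'=\nabla f_{k+1}$. By [11, Theorem 2.1.5],
$$\|g-g'\|^2\le\eta_k\langle g-g',g\rangle,\qquad w_k-w_{k+1}\ge\eta_k\langle g,g'\rangle+\tfrac12\|g-g'\|^2.$$
The first inequality gives $G_k-G_{k+1}\ge(2/\eta_k-1)\|g-g'\|^2$. Replacing $\frac12$ by $\frac{\eta_k}2$ in the second gives (2.3). ∎

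**Lemma 2.2.** *Let $f\in C^{1,1}_L$, and suppose that $\{w_k\}$ is bounded.*

1. *If $r^*>0$, then $\sum_kG_k<\infty$. If moreover $f$ is convex, then $f_k\to f^*$.*
2. *If $\liminf G_k>0$, then the method stalls.*

*Proof.* The sequences $F_k$ and $F_k'$ are bounded above and away from zero.

(1) The same then holds for $\eta_k$, so $\sum u_k\le r_0$ gives $\sum G_k<\infty$. Since $w_{k+1}\le w_k+\eta_k^2G_k/2$, the sequence $w_k$ converges. For convex $f$ and any $y$,
$$\|x_{k+1}-y\|^2\le\|x_k-y\|^2-2\eta_k(f_k-f(y))+\eta_k^2G_k,$$
which forces $\lim f_k\le f(y)$.

(2) By (1.1), $r_k$ decays geometrically, and hence so does $\|x_{k+1}-x_k\|$. The limit point has a nonzero gradient. ∎

### 2.2. Admissible energy functions

We add one condition to those of [1], and assume it from now on.

**Assumption 1.** The function $\hat F:(0,\infty)\to(0,\infty)$ is smooth and concave, $\hat F'>0$, and $\sqrt{\hat F'}$ is convex.

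The last condition implies that $\hat F'$ is convex. It holds whenever $\hat F'$ is log-convex, and hence for every nonconstant Bernstein function. Examples are $s^p$ with $0<p\le1$, $\log(1+s)$, $\log(1+\log(1+s))$ and $s/(1+s)$.

Concavity gives $s\hat F'(s)\le\hat F(s)$. Consequently each energy belongs to exactly one of three types:

- *bounded*;
- *at most logarithmic*, meaning that $\hat F$ is unbounded and $\sup_s s\hat F'(s)<\infty$;
- *superlogarithmic*, meaning that $\sup_s s\hat F'(s)=\infty$.

For every $\sigma$, the third type is characterized by $M(\infty)=\infty$.

**Lemma 2.3 (Quadrature inequality).** *Let $J=[m-l,m+l]\subset[0,\infty)$, and let $t=m+\lambda l$ with $|\lambda|\le\frac13$. Then*
$$\int_J\Phi'\ \ge\ \frac{2l\,\Phi'(t)}{1+3\lambda^2}.$$

*Proof.* The function $p(v)=\frac12(1+3\lambda v)$ is a probability density on $[-1,1]$. It has mean $\lambda$, and $\int p^2=\frac12(1+3\lambda^2)$. The Jensen and Cauchy–Schwarz inequalities give
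$$\Phi'(t)\le\Big(\int_{-1}^1p(v)\sqrt{\Phi'(m+lv)}\,dv\Big)^2\le\frac{1+3\lambda^2}{2l}\int_J\Phi'.\qquad∎$$

## 3. Convergence theory: non-convex optimization

We first remove the square from (1.2).

**Theorem 3.1.** *Let $f\in C^{1,1}_L$ and $\eta L<2F^*/F_0$. Then $r^*\ge F^*-\eta LF_0/2>0$ and $\nabla f_k\to0$.*

*Proof.* We have $\eta_k\le\eta F_0/F^*<2$, so $F_k$ is nonincreasing. If $\eta_k\ge\eta$, then $r_{k+1}\ge F_k\ge F_{k+1}$, so $e_{k+1}\le0$. Otherwise (2.2) gives $e_{k+1}\le e_k+\eta u_k/2$. By induction, $e_k\le\frac\eta2(r_0-r_k)\le\eta F_0/2$. Now apply Lemma 2.2(1). ∎

The order $F^*/F_0$ cannot be improved.

**Theorem 3.2.** *Fix $\sigma,\Delta>0$ and suppose that $\min\{\eta L,\frac12\}\,\Phi(\Delta)\ge13F^*$. Then the method stalls on some $f\in C^{1,1}_L(\mathbb R)$ with a unique stationary point, from an initial point with $w_0=\Delta$.*

*Proof.* We may assume $\eta\le\frac12$. Define $\gamma>0$ by $\gamma^2\Phi'(0)=F^*/24$.

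**Step 1: A scalar recursion.** Starting from $w_0=\Delta$, use (2.1) with
$$G_k=\gamma^2,\qquad w_{k+1}=w_k-\eta_k(1-\eta_k/4)\gamma^2.$$
We claim that
$$F_k\ge\tfrac{25}{24}F^*+\tfrac12r_k. \tag{3.1}$$
This holds for $k=0$. Suppose it holds for all $i<k$. For these $i$ we have $\eta_i\le2\eta\le1$ and $w_i\ge(F_i-F^*)/\Phi'(0)\ge\gamma^2$, so $0\le w_{i+1}\le w_i$. The choice of $\gamma$ also gives $r_i\le2r_{i+1}$. Therefore
$$F_i-F_{i+1}\le F_{i+1}'(w_i-w_{i+1})\le\Big(1-\frac{\eta_i}4\Big)u_i+\gamma^2(F_{i+1}'-F_i'),$$
$$\eta_iu_i\ge\frac\eta{F_0}\,r_{i+1}(r_i-r_{i+1})\ge\frac\eta{3F_0}(r_i^2-r_{i+1}^2).$$
Summing over $i<k$ gives
$$F_k\ge r_k+\frac\eta{12F_0}(F_0^2-r_k^2)-\frac{F^*}{24},$$
which implies (3.1). Hence $w_k\downarrow w_\infty\ge\gamma^2$. Since $G_k=\gamma^2$, both $r_k$ and $\eta_k$ decay geometrically.

**Step 2: The objective.** Put $x_k=\gamma\sum_{i<k}\eta_i$ and $x_\infty=\lim x_k$. Let
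$$z=x_\infty+\frac{w_\infty}\gamma-\frac\gamma2,\qquad Z=(-\infty,0]\cup\{x_k:k\ge1\}\cup[x_\infty,z].$$
Define $f$ by $f(0)=\Delta$ and $f'(x)=-\gamma+\operatorname{dist}(x,Z)$. Then $f'$ is $1$-Lipschitz, and it vanishes only at $z+\gamma$.

Integration gives $f(x_k)=w_k$ and $f^*=f(z+\gamma)=0$. Thus $\{x_k\}$ is the sequence generated by (1.1) with $c=\sigma$, and $f'(x_\infty)=-\gamma$. ∎

Bounded energies escape Theorem 3.2 for small $\eta$, but they cannot improve on the stability limit of gradient descent.

**Lemma 3.3.** *Let $\hat F$ be bounded and $\eta L>2$. For $f(x)=Lx^2/2$, any $c>0$, and all sufficiently large $x_0$, we have $f_k\to\infty$.*

*Proof.* Fix $h\in(2,\eta)$ and let $\lambda=(h-1)^2>1$. Suppose $\eta_i\ge h$ for $i<k$. Then $w_{i+1}\ge\lambda w_i$ for $i<k$, so the intervals $[w_i/\lambda,w_i]$ with $i\le k$ do not overlap. Hence
$$\log\frac{r_0}{r_{k+1}}\le\frac{2\eta}{F^*}\sum_{i\le k}w_iF_i'\le\frac{2\eta}{F^*}\cdot\frac{\Phi(\infty)-\Phi(w_0/\lambda)}{1-1/\lambda}=:\delta.$$
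It follows that $\eta_k\ge\eta\exp(-\delta)F_0/\Phi(\infty)$. This lower bound does not depend on $k$ and tends to $\eta$ as $w_0\to\infty$. For large $w_0$ the induction therefore continues forever. ∎

## 4. Convergence theory: convex optimization

The idea is clearest for a constant effective step $h\le1$. By (2.3), the intervals $[w_k-hG_k/2,\,w_k+hG_k/2]$ then do not overlap. The energy $u_k$ spent in step $k$ is the midpoint rule for $\int\Phi'$ over the $k$-th interval. Since $\Phi'$ is convex, this rule underestimates the integral, so the gap does not accumulate.

The actual steps $\eta_k$ are not monotone and may exceed $2$. We handle this with a corrected gap.

### 4.1. The corrected gap

Let $f\in C^{1,1}_1$ be convex and let $\eta\le1$. For a level $E\in(0,F^*)$, define
$$\beta_k=\eta\Big(1-\frac E{F_k}\Big),\qquad \mathcal E_k=\Phi\big(w_k+\tfrac12\beta_kG_k\big)-r_k\ \ge\ e_k.$$
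For suitable $E$, we prove by induction that
$$w_k\le w_0,\quad\text{and either}\quad e_k\le0\quad\text{or}\quad\mathcal E_k\le E. \tag{$P_k$}$$
Clearly $(P_0)$ holds, and $(P_k)$ implies $e_k\le E$. If $G_k=0$, nothing moves, so we assume $G_k>0$. There are three kinds of steps.

**Long steps: $\eta_k>\eta$.** Here it suffices to show $e_{k+1}\le0$, because then $F_{k+1}\le r_{k+1}\le F_0$. If $\eta_k\le2$, this follows from $F_{k+1}\le F_k<r_{k+1}$. Only the case $\eta_k>2$ remains.

**Intermediate steps: $\beta_k\le\eta_k\le\eta$.** Here $w_{k+1}\le w_k$, so $\beta_{k+1}\le\eta_k$. By (2.3),
$$\mathcal E_{k+1}\le F_k-r_{k+1}=F_k(1-\eta_k/\eta)\le E.$$
Thus $(P_{k+1})$ holds.

**Short steps: $\eta_k<\beta_k$.** Again $w_{k+1}\le w_k$. Put $a=\eta_kG_k/2$ and $a'=\eta_kG_{k+1}/2\le a$. Using (2.1), define
$$\epsilon=\frac{\beta_k}{\eta_k}-1=\frac{e_k+u_k-E}{r_{k+1}}>0,\qquad \epsilon'=\frac{\beta_{k+1}}{\eta_k}-1=\epsilon-\frac{E(F_k-F_{k+1})}{r_{k+1}F_{k+1}}. \tag{4.1}$$
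Inequality (2.3) says that $w_{k+1}+a'\le w_k-a$. Therefore
$$\mathcal E_k=\Phi\big(w_k+(1+\epsilon)a\big)-r_k,\qquad \mathcal E_{k+1}\le\Phi(w_k-a+\epsilon'a')-r_{k+1}. \tag{4.2}$$
It remains to show $\mathcal E_{k+1}\le E$.

### 4.2. General energies

**Theorem 4.1.** *Let $f\in C^{1,1}_L$ be convex. Suppose that*
$$\eta L\le1,\qquad E:=24\,\eta L\,M(w_0)<F^*.$$
*Then $r^*\ge F^*-E>0$, $\nabla f_k\to0$, and $f_k\to f^*$.*

*Proof.* We may assume $w_0>0$. Write $M=M(w_0)$ and assume $(P_k)$. Then $F_k'G_k\le2M$.

**Step 1: Long steps.** Let $\eta_k>2$ and $\theta=\eta_k/\eta$, so that $r_{k+1}=\theta F_k$. Suppose $e_{k+1}>0$. Then $\Phi(\tau)=r_{k+1}$ for some $\tau\in(w_k,w_{k+1})$. Since $r_{k+1}\le F_0$, we have $\tau\le w_0$. By Lemma 2.1,
$$(\theta-1)F_k=\int_{w_k}^\tau\Phi'\le M\log\frac\tau{w_k}\le2M\log(\eta_k-1)\le2M(\eta_k-1)\le2\eta M(\theta-1).$$
This contradicts $F_k>24\eta M$.

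**Step 2: Short steps.** If $e_k\le0$, concavity gives $\mathcal E_k\le\eta F_k'G_k/2\le\eta M$. So $\mathcal E_k\le E$ under either alternative of $(P_k)$. Since $e_k\le E$,
$$\epsilon\le\frac{u_k}{r_{k+1}}=\frac{\eta F_k'G_k}{F_k}\le\frac E{12F_k}<\frac1{12}.$$
By (2.2), $F_k-F_{k+1}\ge u_k/2$. Hence (4.1) gives
$$\epsilon-\epsilon'\ge\frac E{2F_k}\cdot\frac{u_k}{r_{k+1}}\ge6\epsilon^2.$$
As $\epsilon-6\epsilon^2>0$, it follows that $\epsilon'a'\le(\epsilon-6\epsilon^2)a$. Then (4.2) yields
$$\mathcal E_{k+1}-\mathcal E_k\le u_k-\int_J\Phi',\qquad J=\big[w_k-(1-\epsilon+6\epsilon^2)a,\ w_k+(1+\epsilon)a\big].$$
The interval $J$ lies in $[0,\infty)$ because $a\le w_k$. Its half-length is $l=(1+3\epsilon^2)a$, and its midpoint is within $\epsilon l$ of $w_k$. Lemma 2.3 gives $\int_J\Phi'\ge2aF_k'=u_k$. Thus $\mathcal E_{k+1}\le\mathcal E_k\le E$.

This proves $(P_k)$ for all $k$. Hence $r_k\ge F^*-E$, and Lemma 2.2(1) applies. ∎

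### 4.3. The logarithmic energy

For ALEGD, a finer estimate covers the default shift $c=1$ on all nonnegative objectives.

**Theorem 4.2.** *Let $\hat F(s)=\log(1+s)$, and let $f\in C^{1,1}_L$ be convex with $f^*+c\ge1$. If $\eta\le1/L$, then for every $x_0$ and all $k$,*
$$r_k\ge F_k-\tfrac35,\qquad\eta_k\ge\eta/8.$$
*Moreover, $\nabla f_k\to0$ and $f_k\to f^*$. If $f$ has a minimizer $x^*$, then*
$$\frac1N\sum_{k<N}(f_k-f^*)\le\frac{7\|x_0-x^*\|^2}{\eta N}\qquad\text{for all }N\ge1.$$

*Proof.* Here $\Phi(t)=\log(s^*+t)$ with $s^*=1+\sigma\ge2$. Take $E=3/5<\log2$ and assume $(P_k)$.

**Step 1: Long steps.** If $\eta_k>2$, then $\eta\le1$ and Lemma 2.1 give
$$\exp(r_{k+1})=(s^*+w_k)^{\eta_k/\eta}\ge(s^*+w_k)^{\eta_k}\ge s^*+\eta_k2^{\eta_k-1}w_k\ge s^*+(\eta_k-1)^2w_k\ge\exp(F_{k+1}).$$
Hence $e_{k+1}\le0$.

**Step 2: Short steps.** Put
$$s=s^*+w_k,\qquad z=\frac as=\frac{u_k}2\in(0,1),\qquad\omega=\frac{a'}{s-a}.$$
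By (2.3), $s^*+w_{k+1}\le s-a-a'=s(1-z)(1-\omega)$. Also $a'\le a$ and $a'\le w_{k+1}$. These facts give
$$F_k-F_{k+1}\ge-\log\big((1-z)(1-\omega)\big),\qquad\omega\le\min\Big\{\frac z{1-z},\frac12\Big\}. \tag{4.3}$$
Formula (4.2) becomes
$$\mathcal E_k=e_k+\log(1+z+\epsilon z),\qquad\mathcal E_{k+1}\le e_k+2z+\log(1-z)+\log(1+\epsilon'\omega). \tag{4.4}$$

**Case 1: $e_k\le0$.** Since $r_k\ge F_k$ and $\eta F_k'G_k\le2$,
$$1+\epsilon=\frac{F_k-E}{r_{k+1}}\le\Big(1-\frac E{F_k}\Big)\Big(1+\frac2{F_k}\Big)\le1+\frac{(2-E)^2}{8E}<\frac32.$$
Thus $\epsilon'\omega\le\frac14$. Since $2z+\log(1-z)\le1-\log2$, we obtain $\mathcal E_{k+1}\le\frac54-\log2<E$.

**Case 2: $\mathcal E_k\le E$.** We show that $\mathcal E_{k+1}\le\mathcal E_k$. Let $\zeta=z/(1+z)$. From (4.4) and $\log\frac{1+z}{1-z}\ge2z+\frac23z^3$,
$$\mathcal E_{k+1}-\mathcal E_k\le-\tfrac23z^3+(\epsilon'\omega-\epsilon\zeta)_+. \tag{4.5}$$
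If $\omega\le\zeta$, the last term vanishes, because $\epsilon'\le\epsilon$.

Suppose $\omega>\zeta$, and write $r=r_{k+1}$. Then (4.3) gives
$$F_k-F_{k+1}\ge2z,\qquad\frac\omega{1+\omega}\le z\le\frac\omega{1-\omega}. \tag{4.6}$$
From $\mathcal E_k\le E$, (4.1) and (4.4),
$$\epsilon r\le2z-\log(1+z)\le z(1+z)\le2z.$$
Since $F_k=r+E+\epsilon r$, it follows that $F_{k+1}\le r+E$. Using (4.1) again and then the arithmetic–geometric mean inequality,
$$\begin{aligned}
r\Big(\epsilon'\omega-\epsilon\zeta-\tfrac23z^3\Big)
&\le z(1+z)(\omega-\zeta)+\tfrac23Ez^3-\Big(\frac{2z\omega E}{r+E}+\tfrac23z^3(r+E)\Big)\\
&\le z^2\Big(\chi(z)-4\sqrt{\omega/5}\Big),
\end{aligned}$$
where $\chi(z)=\omega/z+\omega-1+\frac25z$.

The function $\chi$ is convex. At the two endpoints of the interval in (4.6), it is at most $\frac{12}5\omega$ and $\frac45\omega$, respectively. Finally, $\frac{12}5\omega\le4\sqrt{\omega/5}$ because $\omega\le\frac12<\frac59$. So the right side of (4.5) is nonpositive.

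This proves $(P_k)$ for all $k$. Hence $r_k\ge F_k-\frac35$, and Lemma 2.2(1) gives convergence.

**Step 3: The effective step size.** Let $v=F_k-F^*$. Then $\eta F_k'G_k\le2w_k/(s^*+w_k)\le2v$. By (2.1),
$$\frac{\eta_k}\eta\ge\frac{F^*-\frac35+v}{F^*+3v}\ge\min\Big\{1-\frac3{5\log2},\ \frac13\Big\}>\frac18.$$

**Step 4: The rate.** Let $R=\|x_0-x^*\|$. Smooth convexity gives $\langle\nabla f_k,x_k-x^*\rangle\ge w_k+G_k/2$, and so
$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-2\eta_kw_k+\eta_k(\eta_k-1)G_k.$$
The last term is positive only if $\eta_k>1$, in which case $\log2\le F^*\le F_k<r_{k+1}$.

The function $\exp(y)/y$ increases for $y\ge1$. On $[\log2,1]$ it is at most $1.1$ times its global minimum. For such $k$, therefore,
$$\eta_k^2G_k=\eta\,r_{k+1}\frac{\exp(F_k)}{F_k}u_k\le1.1\exp(r_{k+1})\,u_k\le1.1\big(\exp(r_k)-\exp(r_{k+1})\big).$$
The corresponding intervals $[r_{k+1},r_k]$ do not overlap and lie in $[F^*,F_0]$. These terms thus sum to at most $1.1w_0\le0.55R^2$. Hence $2\sum_k\eta_kw_k\le1.55R^2$, and Step 3 gives $\sum_kw_k\le7R^2/\eta$. ∎

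## 5. Stalling on convex objectives

We now show that both hypotheses of Theorem 4.1 reflect real obstructions. We need a lower bound for the growth of the gap.

Suppose the objective is convex and $\eta_k\le2$, and let
$$D_k=\eta_kG_k-(w_k-w_{k+1})\ge0.$$
Since $\Phi'$ is convex, $F_k-F_{k+1}\le\frac12(F_k'+F_{k+1}')(w_k-w_{k+1})$. As $F_{k+1}'\ge F_k'$, this gives
$$e_{k+1}-e_k\ge F_k'D_k-\tfrac12\eta_kG_k(F_{k+1}'-F_k'). \tag{5.1}$$

In the auxiliary runs below, we apply (1.1) with $c=\sigma$ to a positive function $\psi$. We then write $w_k=\psi(x_k)$, so that $F_k=\Phi(w_k)$, and we keep the notation $F^*=\Phi(0)$. Inequality (5.1) remains valid.

**Lemma 5.1.** *Let $\eta<2$, and let $\psi\in C^{1,1}_1$ be convex and coercive with $T=\min\psi>0$. Suppose that the run on $\psi$ from $x_0$ satisfies $G_k\to0$ and $\liminf e_k>F^*$. Then, for all small $\mu>0$, the method with $c=\sigma$ stalls on*
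$$f(x,y)=\psi(x)-T+\tfrac\mu2y^2$$
*when started at $(x_0,\sqrt{2T/\mu})$. Here $f^*=0$, and the initial gap is $\psi(x_0)$.*

*Proof.* Choose $N$ with $e_N>F^*+\Phi'(0)G_N$ in the run on $\psi$.

For the run on $f$, put $Y_k=\mu y_k^2/2$. Then $Y_0=T$, $Y_{k+1}=(1-\eta_k\mu)^2Y_k$, and $G_k=\|\nabla\psi(x_k)\|^2+2\mu Y_k$. The recursion for $(x_k,Y_k,r_k)$ is continuous in $\mu\ge0$, and at $\mu=0$ it reproduces the run on $\psi$. So the inequality at time $N$ persists for small $\mu\in(0,1)$.

From time $N$ on, as long as $e_k\ge0$, we have $\eta_k\le\eta<2$. Thus $w_k$ and $G_k$ do not increase. Summing (5.1) gives, by induction,
$$F_k>e_k\ge e_N-\Phi'(0)G_N>F^*\qquad(k\ge N).$$
So $w_k$ stays away from zero, and the iterates remain in a bounded sublevel set. Convexity then bounds $G_k$ away from zero, and Lemma 2.2(2) applies. ∎

**Theorem 5.2.** *Fix $\sigma,\Delta>0$ and suppose that $\min\{\eta L,\frac12\}\,M(\Delta)\ge40F^*$. Then the method stalls on some strictly convex quadratic $f\in C^{1,1}_L(\mathbb R^2)$, from an initial point with $w_0\le\Delta$.*

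*Proof.* We may assume $\eta\le\frac12$. Let $T>0$ maximize $t\Phi'(t)$ on $[0,8\Delta/9]$, and put $p=\Phi'(T)$. Then $Tp\ge\frac89M(\Delta)$ and $-\Phi''(T)\le p/T$. Since $\Phi'$ is convex,
$$-\Phi''\le p/T\quad\text{and}\quad\tfrac78p\le\Phi'\le p\qquad\text{on }[T,9T/8].$$

Take $\psi(x)=T+x^2/2$ and $x_0=\sqrt T/2$, so that $w_0=9T/8\le\Delta$. Concavity gives $Tp\le\Phi(T)$ and $F_0\le\frac98\Phi(T)$. Hence $\eta_k\le\frac98\eta<1$, and
$$\eta_kx_k^2\le x_k^2-x_{k+1}^2\le2\eta_kx_k^2.$$
The left inequality gives $r_0-r_k\le px_0^2\le F_0/4$. Therefore $\eta_k\ge\frac34\eta$ and $x_k\to0$. The right inequality now gives $\sum_k\eta_kx_k^2\ge T/8$.

In (5.1) we have $D_k=\eta_k^2x_k^2/2$ and $F_{k+1}'-F_k'\le(p/T)\eta_kx_k^2\le p\eta_k/4$. Consequently,
$$\liminf e_k\ge\frac{5p}{16}\sum_k\eta_k^2x_k^2\ge\frac{15}{512}\eta Tp\ge\frac5{192}\eta M(\Delta)>F^*.$$
Lemma 5.1 completes the proof. ∎

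For the remaining energies we exploit the failure of (2.3) when $\eta_k>1$. In the construction, coordinates enter a quadratic region one after another, and each of them overshoots its minimizer.

**Theorem 5.3.** *Let $\hat F$ be at most logarithmic, and fix $\sigma>0$. If $\eta L>1$, then the method stalls on some convex coercive $f\in C^{1,1}_L$, from some initial point.*

*Proof.* We may assume $1<\eta<2$. Write $M=M(\infty)<\infty$.

**Step 1: Constants.** Since $\eta/(2-\eta)>\eta$, we can choose $1<h_-<\eta<h_+<2$, and then $q\in(0,\frac1{10}]$, so that with
$$\rho=(h_+-1)^2,\qquad C=\frac8{1-\rho},\qquad b=\frac{h_-}{2(2-h_-)}$$
we have
$$Cq<1,\qquad\nu:=b-\frac{h_+}{2(1-Cq)}>0.$$
Choose $B>0$ such that
$$\nu(1-\rho)q(B-M)-(b+1)M>F^*. \tag{5.2}$$
Let $\tau$ be large, to be fixed in Step 2. Since $\Phi$ is unbounded, we can define $w_0$ by $\Phi(w_0)=\Phi(\tau)+B$.

**Step 2: A scalar recursion.** Let $\Lambda_k=qw_k$ if $w_k>\tau$, and $\Lambda_k=0$ otherwise. Set $\Xi_0=0$, and use (2.1) with
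$$\begin{aligned}
G_k&=\Lambda_k+\Xi_k,\\
w_{k+1}&=w_k-\eta_k\Lambda_k-\eta_k(1-\eta_k/2)\Xi_k,\\
\Xi_{k+1}&=(1-\eta_k)^2\Xi_k+\Lambda_k-\Lambda_{k+1}.
\end{aligned}$$
The following estimates hold as long as the preceding steps lie in $[h_-,h_+]$. We verify that condition at the end of this step. First,
$$G_k-G_{k+1}=\eta_k(2-\eta_k)\Xi_k\in[(1-\rho)\Xi_k,\ \Xi_k]. \tag{5.3}$$
Next, while $w_k>\tau$,
$$\Xi_k\le Cq^2w_k,\qquad G_k\le2qw_k,\qquad qw_k\le w_k-w_{k+1}\le4qw_k. \tag{5.4}$$
Indeed, the first bound implies the others. If $w_{k+1}>\tau$, the first bound propagates, because
$$\Xi_{k+1}\le(\rho C+4)q^2w_k=(C-4)q^2w_k\le C(1-4q)q^2w_k\le Cq^2w_{k+1}.$$

Let $N$ be the first index with $w_N\le\tau$. Then $\tau<w_{N-1}\le2\tau$ and $G_N\le2qw_{N-1}\le4q\tau$. For $k\ge N$, the quantity $w_k-G_k/2$ is a constant $T$, and $T\ge(1-5q)w_{N-1}\ge\tau/2$. Thus, for all $k$,
$$w_k\ge\tau/2,\qquad F_k'G_k\le M,\qquad G_N\Phi'(\tau/2)\le8qM\le M. \tag{5.5}$$

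It follows that $0\le F_0-F_k\le B+M$. The recursion gives $F_i-F_{i+1}\ge(1-h_+/2)u_i$, so
$$0\le F_0-r_k\le\frac{B+M}{1-h_+/2}.$$
In the formula $\eta_k/\eta=r_k/(F_k+\eta F_k'G_k)$, the numerator and denominator therefore differ from $F_0$ by amounts bounded independently of $k$ and $\tau$. Since $F_0\to\infty$ as $\tau\to\infty$, a sufficiently large $\tau$ ensures $\eta_k\in[h_-,h_+]$. This closes the induction. By (5.4), $N$ is finite, and by (5.3), $G_k\to0$.

**Step 3: The objective.** For $1\le j\le N$, let
$$\gamma_j=\sqrt{\Lambda_{j-1}-\Lambda_j}>0,\qquad d_j=\gamma_j\sum_{i<j}\eta_i.$$
On $\mathbb R^N$, define
$$\psi(x)=w_0+\sum_{j=1}^N\Big(-\gamma_jx^{(j)}+\tfrac12\big(x^{(j)}-d_j\big)_+^2\Big),\qquad x_0=0.$$
This function is convex, coercive and $1$-smooth.

Under the steps $\eta_k$, coordinate $j$ has partial derivative $-\gamma_j$ until it reaches $d_j$ at time $j$. Each later step multiplies this derivative by $1-\eta_k\in(-1,0)$, so the coordinate remains in $[d_j,\infty)$. At time $k$, the squared partial derivatives therefore sum to $\Lambda_k$ over $j>k$, and to $\Xi_k$ over $j\le k$. Also $\psi(x_k)=w_k$. By induction, the recursion of Step 2 is the run of (1.1) on $\psi$, and $\min\psi=T$.

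**Step 4: Growth of the gap.** By (5.3), $D_k=\eta_k^2\Xi_k/2\ge b(G_k-G_{k+1})$. For $k<N$, (5.3) and (5.4) give $G_{k+1}\ge(1-Cq)G_k$. Put
$$S=\sum_{k<N}F_k'(G_k-G_{k+1}).$$
Using (5.1), summation by parts, and (5.5),
$$e_N\ge bS-(b-\nu)\sum_{k<N}G_{k+1}(F_{k+1}'-F_k')\ge bS-(b-\nu)(S+F_N'G_N)\ge\nu S-bM.$$
For $1\le k<N$ we have $\Xi_k\ge q(w_{k-1}-w_k)$. Hence (5.3) and concavity give
$$S\ge(1-\rho)q\sum_{k=1}^{N-1}F_k'(w_{k-1}-w_k)\ge(1-\rho)q(F_0-F_{N-1})\ge(1-\rho)q(B-M).$$
Finally, (5.1) and (5.5) give $e_k\ge e_N-M$ for $k\ge N$. By (5.2), $\liminf e_k>F^*$, and Lemma 5.1 applies. ∎

## 6. Classification of energy functions

Fix $\hat F$ and $\sigma>0$. Call $\kappa>0$ *safe* if (1.1), with $\eta=\kappa/L$ and $c=\sigma-f^*$, gives $\nabla f_k\to0$ for every $f\in C^{1,1}_L$ and every $x_0$. Let $K_{\rm sm}(\sigma)$ be the supremum of the safe numbers, or $0$ if there are none. Define $K_{\rm cvx}(\sigma)$ in the same way, using only convex objectives.

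**Theorem 6.1.** *Let $\hat F$ satisfy Assumption 1, and put $\bar M=\sup_ss\hat F'(s)$.*

1. *If $\hat F$ is bounded, then*
$$\frac{2\hat F(\sigma)}{\hat F(\infty)}\le K_{\rm sm}(\sigma)\le K_{\rm cvx}(\sigma)\le2.$$
*In particular, both limits tend to $2$ as $\sigma\to\infty$.*

2. *If $\hat F$ is at most logarithmic, then*
$$K_{\rm sm}(\sigma)=0,\qquad\min\Big\{1,\frac{\hat F(\sigma)}{24\bar M}\Big\}\le K_{\rm cvx}(\sigma)\le1.$$
*In particular, $K_{\rm cvx}(\sigma)=1$ for all large $\sigma$. For $\hat F(s)=\log(1+s)$, this holds for all $\sigma\ge1$.*

3. *If $\hat F$ is superlogarithmic, then $K_{\rm sm}(\sigma)=K_{\rm cvx}(\sigma)=0$ for every $\sigma$. Two-dimensional strictly convex quadratics already give counterexamples.*

*Proof.* Part (1) follows from Theorem 3.1 and Lemma 3.3. In part (2), $K_{\rm sm}=0$ follows from Theorem 3.2 with $\Delta$ large. The lower bounds for $K_{\rm cvx}$ come from Theorems 4.1 and 4.2, since $M(w_0)\le\bar M$. The upper bound is Theorem 5.3. Part (3) follows from Theorem 5.2, since $M(\Delta)\to\infty$. ∎

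**Remark 6.2.** Restrict the initial points to those with $w_0\le\Delta$. By Theorems 3.1, 3.2, 4.1 and 5.2, the resulting limits satisfy
$$\frac{2F^*}{\Phi(\Delta)}\le K_{\rm sm}\le\frac{13F^*}{\Phi(\Delta)}\quad\text{if }\Phi(\Delta)\ge26F^*,$$
$$\frac{F^*}{24M(\Delta)}\le K_{\rm cvx}\le\frac{40F^*}{M(\Delta)}\quad\text{if }M(\Delta)\ge80F^*.$$
For fixed $\sigma$ and $\Delta\to\infty$, the energy $s^p$ thus requires $\eta L$ of order $\Delta^{-p}$, with or without convexity. ALEGD requires order $1/\log\Delta$ in general, and only order $1$ on convex objectives.

## 7. Discussion

The classification gives a criterion for choosing the energy. By [1, Lemma 3.1], $F_k\le F_0+L\eta F_0^2/(4F^*)$. An unbounded energy therefore keeps the objective values bounded for every step size, while Lemma 3.3 shows that a bounded energy does not. A positive step size independent of the initial point exists on convex problems exactly when $s\hat F'(s)$ is bounded. Hence the at most logarithmic energies are precisely those with both properties, and ALEGD lies at the upper edge of this class. The protection against blow-up costs a factor of two in the step size limit, compared with gradient descent.

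The negative results concern a shift that is fixed independently of the initial point. They can be avoided by choosing $f^*+c\ge f(x_0)-f^*$, since then $F_0\le2F^*$ and Theorem 3.1 applies for $\eta L<1$. Theorem 4.2 shows that ALEGD needs no such adjustment on nonnegative convex problems.

Some questions remain open here. We have not treated concave energies for which $\sqrt{\hat F'}$ fails to be convex, nor the coordinate-wise and stochastic variants used in the applications in [1]. The dimension in Theorem 5.3 depends on the parameters, and the exact limit for ALEGD in a fixed dimension is not determined. Finally, our limits are worst-case values over classes of objectives. They do not address the threshold for an individual objective conjectured in [2].
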